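\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mbf}{\mathbf}
\newcommand{\bld}{\boldsymbol}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\WD}{\mathrm D_l^{k,n}}
\newcommand{\Wd}{\mathrm d_l^{k,n}}

\begin{document}

\title{An Elementary Proof of Sparse Recovery\\ on the Rotation Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Bangun, Behboodi and Mathar
that an $s$-sparse expansion in the first $N$ Wigner D-functions is recovered,
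stably and robustly, from $O(N^{1/6}s\log^3(s)\log(N))$ random samples. The
original proof quotes the Haagerup--Schlichtkrull inequality for Jacobi
polynomials, the Restricted Isometry Property (RIP) of bounded orthonormal
systems, and the recovery theorem for RIP matrices. We assume none of these.
The bound on Wigner d-functions is obtained from Cauchy's formula and the
inequality of arithmetic and geometric means. The RIP is replaced by a
one-sided estimate, proved with the inequalities of Markov, Chebyshev and
Jensen. The complete argument takes about three pages, and it lowers
$\log^3(s)$ to $\log^2(s)$.
\end{abstract}

\section{Introduction}

Signals that depend on an orientation, such as the field recorded by a probe
that moves around an antenna, are functions on the rotation group $\SO(3)$.
Their expansions in Wigner D-functions often have few significant
coefficients, and each sample takes time to acquire. It is therefore natural
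to ask how many samples determine a sparse expansion.

For random samples, an answer is given by the main recovery theorem of Bangun,
Behboodi and Mathar \cite[Theorem~3]{BBM19}; see also \cite{BBM16}. If the
three Euler angles are drawn uniformly, then $\ell_1$-minimization recovers all
$s$-sparse vectors of $N$ coefficients from
$m\gtrsim N^{1/6}s\log^3(s)\log(N)$ samples. There are two difficulties in
this theorem. The analytic one is to bound the preconditioned Wigner
D-functions uniformly in their orders. The probabilistic one is to control the
sensing matrix on all sparse vectors at once. In \cite{BBM19}, each is settled
by citing a theorem with a long proof. Here we resolve both directly.

\subsection{Related Works}

Preconditioning by $(\sin\theta)^{1/2}$ was introduced on the sphere by Rauhut
and Ward \cite{RW11}. The inequality that makes it work on $\SO(3)$ is due to
Haagerup and Schlichtkrull \cite{HS14}. They write a Jacobi polynomial as an
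integral over a circle through two saddle points and dominate the integrand by
a Gaussian. For integer parameters, the only case needed here, this takes an
auxiliary proposition and eight lemmas \cite[Sections 3 and 4]{HS14}. Sharper
estimates were proved by Krasikov \cite{Kra07} in a restricted range, and by
Bai and Li \cite{BL26} in general. The latter work uses both \cite{HS14} and
\cite{Kra07} as inputs.

The RIP of a Bounded Orthonormal System (BOS) is usually proved by
symmetrization, Dudley's inequality and concentration for suprema of empirical
processes \cite{RV08}, \cite[Chapter~12]{FR13}. Following Bourgain
\cite{Bou14}, Haviv and Regev \cite{HR15} gave an elementary proof for discrete
systems. It applies Maurey's empirical method \cite{Pis81} at a sequence of
scales, and it is the closest predecessor of our probabilistic argument.
Brugiapaglia et al.\ \cite{BDJR20} treat general systems bounded by $K$, with
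$m\gtrsim K^2s\log^2(K^2s)\log(N)$. On the rotation group $K^2$ is of order
$N^{1/6}$, so this estimate does not give the theorem of \cite{BBM19} for small
$s$. For Fourier and Hadamard matrices, where $K=1$, Burstein, Iosevich and
Krause \cite{BIK26} recently saved a further logarithm by entropic descent. We
do not use their method.

Several other known ideas enter the proof. A one-sided bound on the sensing
matrix is known to suffice for $\ell_1$-minimization \cite{RWY10,CM14}. The
comparison of a convex combination with a random finite vote, across a gap
between thresholds, comes from the margin bound of Schapire et al.\
\cite{SFBL98}. Amplifying Chebyshev's inequality by a majority is the
median-of-means device \cite{NY83}. Column norms are used to control the
variance in Maurey's method by Oliveira \cite{Oli16} and by Lecu\'e and
Mendelson \cite{LM17}.

\subsection{Summary of Contributions}

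We prove \cite[Theorem~3]{BBM19} at full strength, including its probability
bound and its stability and robustness claims. Apart from textbook calculus and
probability, we use only the definition and the orthonormality of Wigner
D-functions. The simplifications are the following.

\begin{itemize}
\item We reprove the inequality of \cite{HS14} for Wigner d-functions. The
circular contour and the log-concavity of the integrand already appear there.
Our observation is that the integrand is the square root of a binomial
probability, and that only the \emph{product} of its maximum and its integral
matters. This product is bounded in one line. No saddle point, Gaussian
majorant or distinction of cases is needed.

\item We prove a lower bound for the sampling matrix of any BOS by integrating
one counting estimate over a threshold $u\in(0,1]$. Different thresholds are
never compared, so there is no chain of approximations. Symmetrization and
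concentration of suprema are not needed either.

\item The approximation error is kept proportional to a variance. This keeps
$K$ out of the logarithms, and gives the theorem with $\log^2(s)$ in place of
$\log^3(s)$.
\end{itemize}

\subsection{Notation}

Bold letters stand for vectors and matrices, $[m]=\{1,\dots,m\}$, and
$\mbf e_1,\dots,\mbf e_N$ is the standard basis of $\CC^N$. We write
$a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if
also $b\lesssim a$. The universal constants $C,c>0$ may differ between
statements. Logarithms are natural unless a base is shown.

\section{Definitions and Backgrounds}

This section fixes the functions and the recovery problem, with the conventions
of \cite{BBM19}.

\subsection{Wigner D-functions}

A rotation is described by angles $\theta\in[0,\pi]$ and
$\phi,\chi\in[0,2\pi)$. For integers $l\ge0$ and $|k|,|n|\le l$, put
$\xi=|k-n|$, $\lambda=|k+n|$ and $\alpha=l-(\xi+\lambda)/2$. These three
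numbers are non-negative integers. The Wigner D-function and d-function are
\begin{align}
\WD(\theta,\phi,\chi)&=\sqrt{\frac{2l+1}{8\pi^2}}\;
 e^{-\ii k\phi}\,\Wd(\cos\theta)\,e^{-\ii n\chi},\label{eq:D}\\
\Wd(\cos\theta)&=\pm
 \sqrt{\frac{\alpha!\,(\alpha+\xi+\lambda)!}{(\alpha+\xi)!\,(\alpha+\lambda)!}}\;
 \sin^\xi\frac\theta2\,\cos^\lambda\frac\theta2\;
 P_\alpha^{(\xi,\lambda)}(\cos\theta).\label{eq:d}
\end{align}
The sign depends only on $k,n$ and plays no role. The Jacobi polynomial is
given by Rodrigues' formula
\begin{equation}\label{eq:rodrigues}
(1-x)^\xi(1+x)^\lambda P_\alpha^{(\xi,\lambda)}(x)
=\frac{(-1)^\alpha}{2^\alpha\alpha!}\,
\frac{\mathrm d^\alpha}{\mathrm dx^\alpha}
\left[(1-x)^{\alpha+\xi}(1+x)^{\alpha+\lambda}\right].
\end{equation}
By the orthogonality relation of Jacobi polynomials \cite[eq.~(4.3.3)]{Sze39},
the functions $\WD$ are orthonormal for the measure
$\sin\theta\dd\theta\dd\phi\dd\chi$.

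\subsection{Sparse Expansions and the $\ell_1$-minimization}

Fix a bandwidth $B\ge1$. There are $N=B(2B-1)(2B+1)/3$ Wigner D-functions with
$l<B$, which we list as $\mathrm D_1,\dots,\mathrm D_N$. Given sampling points
$(\theta_p,\phi_p,\chi_p)$, $p\in[m]$, the sensing matrix
$\mbf A\in\CC^{m\times N}$ and the diagonal preconditioner
$\mbf P\in\mathbb R^{m\times m}$ have entries
\[
A_{p,q}=\mathrm D_q(\theta_p,\phi_p,\chi_p),\qquad
P_{p,p}=(\sin\theta_p)^{1/2}.
\]
Noisy samples of the function $\sum_qg_q\mathrm D_q$ form a vector
$\mbf y=\mbf{Ag}+\bld\eta$ with $\norm{\bld\eta}_\infty\le\epsilon$. The
coefficients are estimated by
\begin{equation}\label{eq:BP}
\mbf g^\#\in\arg\min_{\mbf z\in\CC^N}\norm{\mbf z}_1
\quad\text{subject to}\quad
\norm{\mbf{PAz}-\mbf{Py}}_2\le\sqrt m\,\epsilon.
\end{equation}
A vector is $s$-sparse if at most $s$ of its entries are non-zero. The
$\ell_1$-distance from $\mbf g$ to the set of $s$-sparse vectors is denoted by
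$\sigma_s(\mbf g)_1$.

\section{Sparse Recovery Guarantees for Random Samples}

What does the program \eqref{eq:BP} require of the sensing matrix? The error
$\mbf g^\#-\mbf g$ has a small image under $\mbf{PA}$, and minimality bounds
its $\ell_1$-norm in terms of its $\ell_2$-norm. It is thus enough to know that
the matrix does not shrink such vectors much. The next theorem provides this
for every BOS.

\begin{theorem}[Lower bound for a BOS]\label{thm:BOS}
Let $\psi_1,\dots,\psi_N$ be complex functions that are orthonormal for a
probability measure $\nu$ and satisfy $|\psi_q|\le K$. Draw $t_1,\dots,t_m$
independently from $\nu$, and let $\bld\Psi=[\psi_q(t_p)]_{p\in[m],q\in[N]}$.
If $s\ge1$ and
\[
m\ge CK^2s\log^2(2s)\log(2N),
\]
then, with probability at least $1-\exp(-cm/(K^2s))$,
\begin{equation}\label{eq:lower}
\norm{\mbf x}_2^2\le\frac{18}{m}\norm{\bld\Psi\mbf x}_2^2
+\frac{\norm{\mbf x}_1^2}{16s}\qquad\text{for all }\mbf x\in\CC^N.
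\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:BOS}.
\end{proof}

The value of $K$ on the rotation group comes from the following case of
\cite[Theorem~1.1]{HS14}.

\begin{proposition}[Bound for Wigner d-functions]\label{prop:wigner}
For all integers $l\ge0$ and $|k|,|n|\le l$, and all $\theta\in[0,\pi]$,
\[
\sin\theta\;|\Wd(\cos\theta)|^2\lesssim(2l+1)^{-1/2}.
\]
\end{proposition}
\begin{proof}
A self-contained proof is in Appendix~\ref{app:wigner}.
\end{proof}

Together, these two statements give the recovery theorem.

\begin{theorem}[Sparse recovery on $\SO(3)$]\label{thm:main}
Draw the points $(\theta_p,\phi_p,\chi_p)$, $p\in[m]$, independently and
uniformly from $[0,\pi]\times[0,2\pi]^2$. Let $s\ge1$ be an integer and assume
that
\begin{equation}\label{eq:m}
m\ge CN^{1/6}s\log^2(2s)\log(2N).
\end{equation}
Then, with probability at least $1-\exp(-cm/(N^{1/6}s))$, for every
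$\mbf g\in\CC^N$, every $\epsilon\ge0$ and every $\bld\eta$ with
$\norm{\bld\eta}_\infty\le\epsilon$, each solution of \eqref{eq:BP} satisfies
\[
\norm{\mbf g-\mbf g^\#}_2\le\frac{\sigma_s(\mbf g)_1}{\sqrt s}+190\,\epsilon.
\]
In particular, if $\epsilon=0$ and $\mbf g$ is $s$-sparse, then $\mbf g$ is the
only solution.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Theorem~3 of \cite{BBM19} asserts this error bound, with unspecified constants,
for $m\gtrsim N^{1/6}s\log^3(s)\log(N)$ and with probability at least
$1-N^{-\gamma\log^3(s)}$, where $\gamma$ is universal. That statement is empty
if $s=1$ or $N=1$. For $s,N\ge2$ we have
$\log^2(2s)\log(2N)\le12\log^3(s)\log(N)$. Hence
$m\ge12CN^{1/6}s\log^3(s)\log(N)$ implies \eqref{eq:m}, and the failure
probability is then at most $N^{-12cC\log^3(s)}$. Theorem~\ref{thm:main}
therefore contains the original statement.
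\end{remark}

\begin{remark}
Inequality \eqref{eq:lower} is not the RIP, which the recovery theorem neither
asserts nor needs. If the RIP is wanted, for instance for greedy algorithms,
Proposition~\ref{prop:wigner} can be combined with \cite[Theorem~2.3]{BDJR20}.
\end{remark}

\section{Conclusion and Future Works}

How much machinery does sparse recovery on the rotation group need? The factor
$N^{1/6}$ comes from one beta integral and Stirling's formula. The logarithms
come from one counting argument: $\log(N)$ from the choice of a coordinate, one
$\log(s)$ from a majority vote, and another from an integral of $1/u$ over the
thresholds.

It would be interesting to know whether the saving of \cite{BIK26} can be
achieved by an equally short argument that keeps $K$ outside the logarithms.
Our proof relies on independent samples, and it says nothing about the
deterministic patterns that are also studied in \cite{BBM19}.

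\appendix

\section{Proof of Theorem~\ref{thm:BOS}}\label{app:BOS}

The idea is to write $|\mbf a^T\mbf x|^2$ as the integral over $u$ of the
indicator of $\{|\mbf a^T\mbf x|^2>u\}$, and to replace each of these level
sets by a random member of a small family that does not depend on $\mbf x$.

Let $\mbf a_1^T,\dots,\mbf a_m^T$ be the rows of $\bld\Psi/K$. They are
independent, with a common law $\mu$ on
$Q=\{\mbf a\in\CC^N:\norm{\mbf a}_\infty\le1\}$. With $\kappa=m/K^2$,
orthonormality reads
\begin{equation}\label{eq:iso}
m\int|\mbf a^T\mbf x|^2\dd\mu(\mbf a)=\kappa\norm{\mbf x}_2^2.
\end{equation}
For $0<u\le1$, set
\[
R=\lceil\log_2(72^2s)\rceil,\qquad\delta=2^{-R},\qquad
r(u)=\left\lceil\frac{8}{\max(u,\delta)}\right\rceil .
\]
Let $V=\{\pm\mbf e_q,\pm\ii\mbf e_q:q\in[N]\}$. A \emph{test at level $u$} is
a set
\[
T=\bigl\{\mbf a\in Q:\ |\mbf a^T\mbf z_j|>2\sqrt u
\text{ for at least $R$ indices }j\in[2R]\bigr\},
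\]
where each of $\mbf z_1,\dots,\mbf z_{2R}$ is an average of $r(u)$ elements of
$V$, with repetitions allowed. There are at most $e^{H(u)}$ tests at level $u$,
where $H(u)=2R\,r(u)\log(4N)$. Since $R\ge13$, we have
$\int_0^1r(u)\dd u\le9+8R\log2\le7R$. As $R\asymp\log(2s)$ and
$\delta\asymp1/s$, the hypothesis on $m$, with $C$ large enough, gives
\begin{equation}\label{eq:entropy}
\int_0^1H(u)\dd u\le14R^2\log(4N)\le\delta\kappa.
\end{equation}

\paragraph{Step 1: the good event.}
Define, with the maximum taken over the tests at level $u$,
\[
\Delta(u)=\max_T\Bigl(\frac m2\,\mu(T)-\sum_{p=1}^m1_T(\mbf a_p)\Bigr).
\]
For a fixed test,
$\EE\,e^{-1_T(\mbf a_p)}=1-(1-e^{-1})\mu(T)\le e^{-\mu(T)/2}$. Multiplying over
$p$ and summing over $T$ gives $\EE\,e^{\Delta(u)}\le e^{H(u)}$. By Jensen's
inequality,
\[
\EE\exp\int_0^1(\Delta(u)-H(u))\dd u
\le\int_0^1\EE\,e^{\Delta(u)-H(u)}\dd u\le1.
\]
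Also, $e^y\le1+2y$ on $[0,1]$, so
$\EE\exp\sum_p|a_{p,q}|^2\le(1+2/K^2)^m\le e^{2\kappa}$ for each $q$. Markov's
inequality and \eqref{eq:entropy} now show that
\begin{equation}\label{eq:good}
\int_0^1\Delta(u)\dd u\le2\delta\kappa
\qquad\text{and}\qquad
\max_{q\in[N]}\sum_{p=1}^m|a_{p,q}|^2\le3\kappa,
\end{equation}
except with probability at most
$e^{-\delta\kappa}+Ne^{-\kappa}\le e^{-\delta\kappa/2}$. This is the claimed
probability, because $\delta\kappa\asymp m/(K^2s)$. From now on we fix a sample
that satisfies \eqref{eq:good}.

\paragraph{Step 2: a random test for $\mbf x$.}
By homogeneity, assume $\norm{\mbf x}_1=1/\sqrt2$. Then
$\sum_q(|\operatorname{Re}x_q|+|\operatorname{Im}x_q|)\le1$, so $\mbf x$ lies
in the convex hull of $V$. Choose a random $\mbf v\in V$ with mean $\mbf x$,
and put $w(\mbf a)=\EE|\mbf a^T\mbf v|^2$. This is a convex combination of the
numbers $|a_q|^2$, with weights that do not depend on $\mbf a$. By
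\eqref{eq:iso} and \eqref{eq:good},
\begin{equation}\label{eq:w}
w\le1\text{ on }Q,\qquad m\int w\dd\mu=\kappa,\qquad
\sum_{p=1}^mw(\mbf a_p)\le3\kappa.
\end{equation}
Let $T_u$ be the test at level $u$ built from $2R\,r(u)$ independent copies of
$\mbf v$.

Fix $\mbf a\in Q$ and write $w=w(\mbf a)$. Call an index $j$ \emph{bad} if
$|\mbf a^T\mbf z_j-\mbf a^T\mbf x|>\sqrt u$. These events are independent, and
by Chebyshev's inequality each has probability at most $w/(u\,r(u))$. Since
$\binom{2R}{R}\le4^R$, the probability $f(u)$ that at least $R$ indices are bad
satisfies
\[
f(u)\le\Bigl(\frac{4w}{u\,r(u)}\Bigr)^R
\le\Bigl(\frac w2\max\Bigl(1,\frac\delta u\Bigr)\Bigr)^R.
\]
For $u\ge\delta$ this gives $f(u)\le\delta w$. For $u<\delta$ it gives
$f(u)\le\min\{1,(\delta w/(2u))^2\}$, and the integral of the latter function
over $(0,\infty)$ is $\delta w$. Hence $\int_0^1f(u)\dd u\le2\delta w$.

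Suppose that fewer than $R$ indices are bad. If $|\mbf a^T\mbf x|>3\sqrt u$,
the remaining indices show that $\mbf a\in T_u$. If $\mbf a\in T_u$, some index
with $|\mbf a^T\mbf z_j|>2\sqrt u$ is not bad, so $|\mbf a^T\mbf x|>\sqrt u$.
Therefore
\[
1_{\{|\mbf a^T\mbf x|^2>9u\}}-f(u)\le\PP(\mbf a\in T_u)
\le1_{\{|\mbf a^T\mbf x|^2>u\}}+f(u).
\]
Put $F(\mbf a)=\int_0^1\PP(\mbf a\in T_u)\dd u$. Since $|\mbf a^T\mbf x|\le1$,
integration over $u$ yields
\begin{equation}\label{eq:sandwich}
\tfrac19|\mbf a^T\mbf x|^2-2\delta w(\mbf a)\le F(\mbf a)
\le|\mbf a^T\mbf x|^2+2\delta w(\mbf a).
\end{equation}

\paragraph{Step 3: averaging.}
Every realization of $T_u$ satisfies
$\frac m2\mu(T_u)\le\sum_p1_{T_u}(\mbf a_p)+\Delta(u)$. Take the expectation
over $T_u$, integrate over $u$ and use \eqref{eq:good} to obtain
\[
\frac m2\int F\dd\mu\le\sum_{p=1}^mF(\mbf a_p)+2\delta\kappa.
\]
Insert \eqref{eq:sandwich} on both sides. By \eqref{eq:iso} and \eqref{eq:w},
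\[
\frac{\kappa}{18}\norm{\mbf x}_2^2-\delta\kappa
\le\frac{\norm{\bld\Psi\mbf x}_2^2}{K^2}+6\delta\kappa+2\delta\kappa.
\]
That is, $\norm{\mbf x}_2^2\le\frac{18}m\norm{\bld\Psi\mbf x}_2^2+162\delta$.
Since $\delta\le1/(72^2s)$, we have
$162\delta\le1/(32s)=\norm{\mbf x}_1^2/(16s)$, which proves
\eqref{eq:lower}.\qed

\section{Proof of Proposition~\ref{prop:wigner}}\label{app:wigner}

We may assume $0<\theta<\pi$. Put $a=\sin(\theta/2)$, $b=\cos(\theta/2)$ and
$d=\Wd(\cos\theta)$. Let $L=2l$ and $\beta=\alpha+\xi$, so that
$L-\beta=\alpha+\lambda$. For $0\le j\le L$ and $y\in[0,1]$, define
\[
h_j(y)=\left[\binom Lj y^j(1-y)^{L-j}\right]^{1/2}.
\]
The beta integral gives $\int_0^1h_j(y)^2\dd y=1/(L+1)$.

\paragraph{Step 1: Cauchy's formula.}
Substitute $x=\cos\theta-2abz$ in \eqref{eq:rodrigues}, so that
$1-x=2a(a+bz)$ and $1+x=2b(b-az)$, and evaluate at $z=0$. This shows that
$a^\xi b^\lambda P_\alpha^{(\xi,\lambda)}(\cos\theta)$ is the coefficient of
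$z^\alpha$ in $(a+bz)^\beta(b-az)^{L-\beta}$. The quotient of factorials in
\eqref{eq:d} equals $\binom L\beta/\binom L\alpha$. Hence
$\pm\binom L\alpha^{1/2}d$ is the coefficient of $z^\alpha$ in
\[
G(z)=\binom L\beta^{1/2}(a+bz)^\beta(b-az)^{L-\beta}.
\]
Let $0<t<1$ and $\rho=\sqrt{t(1-t)}\,\sin\theta$. On the circle
$z=\sqrt{t/(1-t)}\,e^{\ii\omega}$ we have
\[
(1-t)|a+bz|^2=a^2(1-t)+b^2t+\rho\cos\omega=:y(\omega),\qquad
(1-t)|b-az|^2=1-y(\omega).
\]
Thus $y(\omega)\in[0,1]$ and $|G(z)|=(1-t)^{-L/2}h_\beta(y(\omega))$. Cauchy's
formula for the coefficient gives
\begin{equation}\label{eq:cauchy}
h_\alpha(t)\,|d|\le I:=\frac1\pi\int_0^\pi h_\beta(y(\omega))\dd\omega.
\end{equation}

\paragraph{Step 2: the integral.}
Let $M=h_\beta(y_0)$ be the maximum of $h_\beta$, and let
$J=\int_0^1h_\beta(y)\dd y$. The inequality of arithmetic and geometric means,
applied to $y,y_0$ and to $1-y,1-y_0$, gives
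$h_\beta(y_0)h_\beta(y)\le h_\beta(\frac{y+y_0}2)^2$. Integrating over $y$, we
get
\[
MJ\le2\int_0^1h_\beta(y)^2\dd y=\frac2{L+1}.
\]
For $\zeta>0$, the part of $[0,\pi]$ where $\sin\omega<\zeta$ has length at
most $\pi\zeta$. On the rest, the decreasing function $y(\omega)$ satisfies
$|y'(\omega)|\ge\rho\zeta$. Hence $I\le M\zeta+J/(\pi\rho\zeta)$, and the best
choice of $\zeta$ gives
\begin{equation}\label{eq:I}
I^2\le\frac{4MJ}{\pi\rho}\le\frac8{\pi\rho(L+1)}.
\end{equation}

\paragraph{Step 3: the radius.}
By \eqref{eq:cauchy} and \eqref{eq:I},
\begin{equation}\label{eq:almost}
\sqrt{t(1-t)}\,h_\alpha(t)^2\cdot|d|^2\sin\theta\le\frac8{\pi(L+1)}.
\end{equation}
Take $t=(\alpha+\frac12)/(L+1)$. Stirling's formula gives
$j!\asymp(j+\frac12)^{j+1/2}e^{-j}$ for all integers $j\ge0$. Therefore
\begin{align*}
\sqrt{t(1-t)}\,h_\alpha(t)^2
&=\frac{L!}{(L+1)^{L+1}}\cdot
\frac{(\alpha+\frac12)^{\alpha+1/2}}{\alpha!}\cdot
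\frac{(L-\alpha+\frac12)^{L-\alpha+1/2}}{(L-\alpha)!}\\
&\asymp\frac{L!\,e^L}{(L+1)^{L+1}}\asymp\frac1{\sqrt{L+1}}.
\end{align*}
Now \eqref{eq:almost} reads $|d|^2\sin\theta\lesssim(L+1)^{-1/2}$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The box $[0,\pi]\times[0,2\pi]^2$ has volume $4\pi^3$, so the functions
$\psi_q=(4\pi^3\sin\theta)^{1/2}\,\mathrm D_q$ are orthonormal for the uniform
probability measure on it. Their sampling matrix is
$\bld\Psi=2\pi^{3/2}\mbf{PA}$. By \eqref{eq:D}, Proposition~\ref{prop:wigner}
and $(2B-1)^3\le6N$,
\[
|\psi_q|^2=\frac\pi2(2l+1)\sin\theta\,|\Wd(\cos\theta)|^2
\lesssim(2B-1)^{1/2}\lesssim N^{1/6}.
\]
Theorem~\ref{thm:BOS} thus applies with $K^2\asymp N^{1/6}$, and
\eqref{eq:lower} holds with the stated probability. Assume that it holds, and
put $\mbf x=\mbf g^\#-\mbf g$ and $\sigma=\sigma_s(\mbf g)_1$.

Since $\norm{\mbf P\bld\eta}_2\le\sqrt m\,\epsilon$, the vector $\mbf g$ is
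feasible in \eqref{eq:BP}. Hence
$\norm{\bld\Psi\mbf x}_2\le4\pi^{3/2}\sqrt m\,\epsilon$ and
$\norm{\mbf g+\mbf x}_1\le\norm{\mbf g}_1$. Choose $S\subseteq[N]$ with
$|S|\le s$ and $\norm{\mbf g_{S^c}}_1=\sigma$. Then
\[
\norm{\mbf g_S}_1+\sigma\ge\norm{\mbf g+\mbf x}_1
\ge\norm{\mbf g_S}_1-\norm{\mbf x_S}_1+\norm{\mbf x_{S^c}}_1-\sigma,
\]
so $\norm{\mbf x}_1\le2\norm{\mbf x_S}_1+2\sigma
\le2\sqrt s\norm{\mbf x}_2+2\sigma$. Taking square roots in \eqref{eq:lower}
and using $4\pi^{3/2}\sqrt{18}<95$, we find
\[
\norm{\mbf x}_2\le\sqrt{\frac{18}m}\norm{\bld\Psi\mbf x}_2
+\frac{\norm{\mbf x}_1}{4\sqrt s}
\le95\,\epsilon+\frac12\norm{\mbf x}_2+\frac{\sigma}{2\sqrt s}.
\]
Rearranging gives $\norm{\mbf x}_2\le\sigma/\sqrt s+190\,\epsilon$.\qed

\end{document}
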